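# Replay Memory Is Necessary: A Tight Memory–Sample Trade-off for Q-learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning is usually run with a large replay buffer, although its update needs only $O(d)$ memory for $d$ features. Agarwal et al. (2021) showed that a target network and reverse experience replay estimate $Q^*$ to accuracy $\epsilon$ from $\tilde O(\kappa/\epsilon^2)$ transitions of a rapidly mixing trajectory. Here $1/\kappa$ measures feature coverage, and the MDP has zero inherent Bellman error. We ask whether any algorithm can reach this rate without the memory of a buffer. For trajectories that cover all feature directions but need not mix, the answer is no. With a fixed discount factor and $S\ge\tilde\Omega(d)$ bits of memory, the optimal sample complexity is
$$\tilde\Theta\left(\frac{\kappa}{\epsilon^2}\max\left\{1,\frac{d^2}{S}\right\}\right).$$
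The lower bound applies to every algorithm, even when the features have constant condition number. A learner that stores only a few weight vectors therefore loses a factor of $d$, whereas reverse replay with a buffer of $\tilde O(\kappa)$ transitions is optimal. The loss is caused by feedback from past noise into later features. Without that feedback, SGD with $\tilde O(d)$ bits is optimal.

## 1 Introduction

Much of the practical success of reinforcement learning rests on two additions to Q-learning: a target network and experience replay (Lin, 1992; Mnih et al., 2015). A target network costs one extra copy of the parameters. A replay buffer can cost far more memory than the model it trains. The usual justification is that consecutive transitions are dependent, so they should not be processed as they arrive.

Theory has supported this justification through upper bounds. Agarwal et al. (2021) introduced Q-Rex, which freezes the target and replays each buffer backwards. They analysed it on MDPs with zero inherent Bellman error under linear approximation (ZIBEL). Reversal gives the noise a martingale structure, and this removes a factor of $d$ from the sup-norm sample complexity. They remark that forward traversal does not provide this structure. That remark concerns one algorithm, and it leaves open whether a better streaming method could dispense with the buffer.

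We settle this question by finding the exchange rate between memory and samples. We replace mixing by a weaker excitation condition, which allows the behaviour to depend on the whole past, as that of a learning agent does.

Our main result (Theorem 1) is that every learner with $S$ bits needs $\tilde\Omega(\kappa d^2/(S\epsilon^2))$ transitions. Theorem 2 matches this bound for all $\tilde\Omega(d)\le S\le d^2$, using a restarted form of Q-Rex. Between these two limits, doubling the memory halves the sample complexity, up to logarithms.

We also identify when the buffer can be removed (Proposition 1). It is not needed when the noise is independent of the features, or in the fast-mixing setting of Agarwal et al. (2021). Replay memory is needed to cope with long-lasting feedback.

To our knowledge, these results give the first lower bound against all algorithms showing that temporal dependence makes quadratic memory necessary for sample-optimal linear Q-learning.

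| Result | Algorithm | Data | Memory | Samples |
|---|---|---|---|---|
| Agarwal et al. (2021) | Q-Rex | mixing | $\tau_{\rm mix}$ transitions | $\kappa/\epsilon^2+\kappa\tau_{\rm mix}$ |
| Bound of Abbasi-Yadkori et al. (2011) | least squares | no mixing | $d^2$ | $\kappa d/\epsilon^2$ |
| Theorem 2 | Restarted Q-Rex | no mixing | $S\le d^2$ | $\kappa d^2/(S\epsilon^2)$ |
| Theorem 1 | **any** | no mixing | $S$ | **at least** $\kappa d^2/(S\epsilon^2)$ |

*Table 1: Samples needed for sup-norm error $\epsilon$. We omit logarithms and the dependence on $\gamma$, $C_\Phi$ and $\Lambda$ (Section 2).*

**Organization.** Section 2 gives the model and Section 3 the algorithm. Section 4 states the results, and Section 5 outlines their analysis. The appendices contain the proofs.

### 1.1 Related Works

**Experience Replay and Dependent Data.** Nagaraj et al. (2020) show that SGD can be suboptimal for regression with Markovian data, and that replay helps for Gaussian autoregressive inputs. Kowshik et al. (2021) use reverse replay for system identification. Nakul et al. (2026) study multiscale replay from a Markovian buffer. Zanette and Wainwright (2022) avoid storing transitions through second-order updates, which keep a $d\times d$ matrix instead. None of these works rules out other small-memory algorithms.

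**Adaptive Linear Regression.** Feedback from noise to later covariates causes the panel bias of Nickell (1981). The forward deviations of Arellano and Bover (1995) are a classical remedy. Feedback can also inflate the squared error of a single coordinate by a factor of $d$ (Lattimore, 2023; Khamaru et al., 2025).

Deshpande et al. (2018) introduced $W$-decorrelation under a conditional excitation assumption. They compute it by a forward matrix recursion and interpret it as SGD run in reverse. Our upper bound combines their recursion with the variance argument of Agarwal et al. (2021). The main novelty here is the lower bound.

**Memory Lower Bounds.** Raz (2016) proved that learning parities needs quadratic memory or exponentially many samples. For nearly noiseless i.i.d. regression, Sharan et al. (2019) showed that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples. Dagan et al. (2019) give quadratic space bounds for worst-case streams.

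Like Shamir (2014), Steinhardt and Duchi (2015), and Dagan and Shamir (2018), we hide one relevant coordinate among many. We combine this with Gaussian strong data processing, as in Braverman et al. (2016) and Hadar et al. (2019). Those statistical problems have independent samples. Ours is easy in near-linear memory once the feedback is removed.

## 2 Problem Setting

**Markov Decision Process.** We consider an MDP with state space $\mathcal S$, finite action space $\mathcal A$ and discount factor $\gamma\in[0,1)$. Given $(s_t,a_t)$, the pair $(r_t,s_{t+1})$ is drawn from a fixed kernel. The reward has mean $R(s_t,a_t)$ and 1-sub-Gaussian noise. We observe one trajectory, whose actions may depend on the entire history in an unknown way.

**Linear Function Approximation.** Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ have range $\Phi$, and write $\phi_t=\phi(s_t,a_t)$. As in Agarwal et al. (2021), define
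$$\|w\|_\phi=\sup_{x\in\Phi}|\langle x,w\rangle|,\qquad C_\Phi=\int_0^\infty\sqrt{\log\mathcal N(\Phi,\|\cdot\|_2,r)}\,dr,$$
where $\mathcal N$ is the covering number.

**Definition 1 ($S$-bit learner).** The learner has a memory state in $\{0,1\}^S$ and a read-only random seed. At time $t$ it sees $\phi_t$, $r_t$ and $(\phi(s_{t+1},a))_{a\in\mathcal A}$. It then updates its memory by an arbitrary measurable rule, which may depend on $t$. After $T$ transitions it outputs a function of its memory and its seed.

The learner sees states only through their features, as linear Q-learning does. Its computation is unrestricted. The definition covers any replay scheme whose buffer fits in the memory.

### 2.1 Assumptions

**Assumption 1 (ZIBEL).** We have $\|\phi\|_2\le1$ and $|R|\le1$. For each $w\in\mathbb R^d$ there is a vector $\mathcal T(w)$ such that, for all $(s,a)$,
$$\langle\phi(s,a),\mathcal T(w)\rangle=R(s,a)+\gamma\,\mathbb E\Big[\max_{a'}\langle\phi(s',a'),w\rangle\Bigm|s,a\Big].$$

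**Assumption 2 (Excitation).** Split time into consecutive windows of length $\tau$. There are $\kappa,\Lambda\ge1$ such that every window $W$ almost surely satisfies
$$\mathbb E\Big[\sum_{t\in W}\phi_t\phi_t^\top\Bigm|\text{features before }W\Big]\succeq\frac\tau\kappa I,\qquad \sum_{t\in W}\phi_t\phi_t^\top\preceq\Lambda I.$$

The choice $\Lambda=\tau$ is always valid. Agarwal et al. (2021) assume a Markov chain with mixing time $\tau_{\rm mix}$ whose stationary feature covariance is at least $I/\kappa$. After $\tilde O(\tau_{\rm mix})$ steps, such a chain is within total variation $1/(2\kappa)$ of stationarity. It therefore satisfies Assumption 2 with $\tau=\Lambda=\tilde O(\tau_{\rm mix})$ and $4\kappa$ in place of $\kappa$.

The two assumptions give $\kappa\ge d$, $\tau\le\kappa\Lambda$ and $\|w\|_2\le\sqrt\kappa\|w\|_\phi$. The map $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_\phi$. Its fixed point $w^*$ represents $Q^*$, so $\|w-w^*\|_\phi$ is the sup-norm error of the Q-function given by $w$.

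Throughout, $c$ and $C$ denote positive universal constants.

## 3 Our Algorithm

Fix a target $w$ and let $y_t=r_t+\gamma\max_a\langle\phi(s_{t+1},a),w\rangle$. A *reverse pass* over a buffer $t=1,\dots,B$ computes
$$v_B=0,\qquad v_{t-1}=v_t+\eta\,(y_t-\langle\phi_t,v_t\rangle)\,\phi_t .$$
Put $H_0=I$ and $H_t=H_{t-1}(I-\eta\phi_t\phi_t^\top)$. The output of the pass is
$$v_0=\eta\sum_{t=1}^B y_tH_{t-1}\phi_t. \tag{1}$$

We make two changes to Q-Rex. First, each buffer restarts from zero, and the outputs are averaged. Second, by (1), any $m$ coordinates of $v_0$ can be computed in forward time from the corresponding $m$ rows of $H_t$. A learner with little memory can therefore treat $m$ coordinates at a time.

**Algorithm 1: Restarted Q-Rex with width $m$**

Split $[d]$ into $\lceil d/m\rceil$ groups of size at most $m$, and set $w^1=0$. For $k=1,\dots,K$, and for each group $g$ in turn:

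1. Set $z=0\in\mathbb R^{g}$.
2. Repeat the following $N$ times. Let $P$ be the rows of $I$ indexed by $g$. For each of the next $B$ transitions, form $y_t$ with target $w^k$ and update
$$h\leftarrow\eta P\phi_t,\qquad z\leftarrow z+y_th/N,\qquad P\leftarrow P-h\phi_t^\top.$$
3. Set the coordinates of $w^{k+1}$ in $g$ equal to $z$.

Return $w^{K+1}$.

The algorithm stores $O(md)$ numbers and uses $T=K\lceil d/m\rceil NB$ transitions. For $m=d$, it can instead store $B$ transitions and run the reverse pass directly, in $O(d|\mathcal A|)$ time per transition.

## 4 Main Results

**Theorem 1 (Memory is necessary).** Let $\gamma\in[0,1)$, let $d\ge C$ be odd, and let $\kappa\ge Cd$, $S\ge d$ and $0<\epsilon\le1/8$. Suppose that $Cd\log d\le T\le e^{cd}$ and
$$T\le\frac{c\,\kappa\, d^2}{S\,\epsilon^2\log^4T}.$$
For every $S$-bit learner there is an instance satisfying Assumptions 1 and 2, with $\tau=4(d+1)$, $\Lambda=10$ and $C_\Phi\le C\sqrt{\log T}$, on which the output $\hat w$ obeys
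$$\mathbb P\big(\|\hat w-w^*\|_\phi>\epsilon\big)\ge4/5.$$
The same failure probability holds if the learner must output a policy that is $\epsilon$-optimal from every state.

**Theorem 2 (Matching upper bound).** Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1/2)$ and $1\le m\le d$. With the parameters in Appendix E, Algorithm 1 satisfies $\|w^{K+1}-w^*\|_\phi\le\epsilon$ with probability at least $1-\delta$. It uses
$$T=\tilde O\left(\frac dm\left[\frac{\kappa(1+C_\Phi^2)}{(1-\gamma)^5\epsilon^2}+\frac{\kappa\Lambda}{1-\gamma}\right]\right)$$
transitions and $O\big(md\log\frac{T}{\delta\epsilon(1-\gamma)}\big)$ bits. The buffer length is $B=\tilde O(\kappa\Lambda)$.

**Corollary 1 (Memory–sample trade-off).** Fix $\gamma$, and take $d,\kappa,\epsilon$ as in Theorem 1. Consider all instances satisfying Assumptions 1 and 2 with $\tau=4(d+1)$, $\Lambda=10$ and $C_\Phi\le C\sqrt{\log(\kappa/\epsilon)}$. Let $S\ge C_\gamma d\log(\kappa/\epsilon)$, where $C_\gamma$ depends only on $\gamma$. The least number of transitions with which an $S$-bit learner attains error $\epsilon$ with probability $2/3$ on every such instance is
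$$\tilde\Theta\left(\frac\kappa{\epsilon^2}\max\left\{1,\frac{d^2}S\right\}\right).$$

**Proposition 1 (When no buffer is needed).** Under Assumptions 1 and 2, the sample bound of Theorem 2 for $m=d$ can be attained with $\tilde O(d)$ bits in either of the following cases.

- (a) We have $\gamma=0$, and the reward noises are independent, centred and 1-sub-Gaussian given the whole feature sequence.
- (b) The trajectory satisfies the mixing and covariance assumptions of Agarwal et al. (2021). In this case $\Lambda$ is replaced by $\tau_{\rm mix}$.

**Remarks.**

1. Take $\kappa=\Theta(d)$, so that the features have constant condition number. A buffer of $\tilde O(d)$ transitions gives $\tilde O(d/\epsilon^2)$ samples. A learner that holds only $j\le d$ vectors at logarithmic precision needs $\tilde\Omega(d^2/(j\epsilon^2))$ samples. The bound is on memory, whether it is spent on transitions or on a matrix.

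2. The lower bound does not rely on concealing the state or the feature map. A history-dependent behaviour in a one-state MDP can produce the same stream, with the feature vectors themselves as actions. The proof then bounds the cost of finding the best of $(d-1)/2$ known actions. Thus it also applies to $\ell_\infty$ estimation in adaptive linear regression.

3. The hard instances do not mix during the run. Proposition 1(b) shows that some long-range dependence is unavoidable.

## 5 Overview of the Analysis

The upper bound uses a bias–variance decomposition of (1). Each noise term has a coefficient determined by its past, so the variance is controlled without mixing. Excitation makes the bias decay geometrically.

The lower bound has three steps.

(1) *Hide the signal from forward correlations.* Time is divided into rounds of about $d/2$ transitions. One unknown feature coordinate $i^\star$ affects the reward. We construct a Gaussian process in which every reward is nevertheless independent of the current and all later features. Evidence about $i^\star$ lies in the correlation of *earlier features with later rewards*. A round has $O(d)$ rewards but $\Theta(d^2)$ feature entries, so this is the expensive direction to remember.

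(2) *Separate the time scales.* We give each dyadic block $J$ of rounds a Gaussian matrix $G_J$, which affects the features only during $J$. Row $i^\star$ of $G_J$ is weakly correlated with a statistic of the rewards in the next block. The learner must compress $G_J$ before this statistic arrives, and it can keep only about $S/d$ bits per row.

(3) *Prevent the learner from concentrating its memory.* A learner that suspects $i^\star$ could spend all its bits on that row, so averaging over rows is not enough. We switch the correlations on one scale at a time, with a budget on the information kept about row $i^\star$. We evaluate the chance of exceeding the budget under a null law, in which $i^\star$ is independent of the learner. The resulting errors add over the $O(\log T)$ scales.

## 6 Discussion

Without mixing, memory of the size of a replay buffer is a statistical requirement for linear Q-learning. Reverse replay uses that memory optimally, up to logarithms.

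Our bounds match in $d$, $\kappa$, $S$ and $\epsilon$, but we have not matched the dependence on $1-\gamma$. The hard instances use Gaussian reward noise and features that take $\tilde\Theta(d)$ bits to store. The corresponding trade-offs for compressible features and for nonlinear function approximation remain open.

## A The Hard Process

Let $n=2^{L-1}$ with $L\ge2$. A dyadic interval of $[n]$ has *level* $\ell$ if its length is $2^\ell$. For $\ell\le L-2$, let $\mathcal J_\ell$ be the set of level-$\ell$ intervals that are left halves of their parents. Write $J'$ for the right sibling of such an interval $J$.

Put $\mathcal J_{L-1}=\{[n]\}$ and $\mathcal J=\bigcup_\ell\mathcal J_\ell$. Let $n_J=\max J$, and let $\mathbf 1_J$ be the indicator vector of $J$.

**Rewards.** Fix $\alpha>0$ with $48Ln\alpha^2\le1$. Let
$$y\sim N\Big(0,\;I+\frac1n\mathbf 1\mathbf 1^\top\Big),\qquad \mu_q=\frac1{n+q}\sum_{q'\le q}y_{q'}.$$
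For $q'\le q$ we have $\operatorname{Cov}(y_{q'},\mu_q)=1/n$. Also $\operatorname{Var}\mu_q=\frac1n-\frac1{n+q}$.

For $J\in\mathcal J\setminus\{[n]\}$ define
$$v_J=\frac1{|J|}+\frac1{n+n_J},\qquad Z_J=v_J^{-1/2}\Big(\frac1{|J|}\sum_{q\in J'}y_q-\mu_{n_J}\Big).$$
Let $Z_{[n]}$ be standard Gaussian and independent of $y$. Put $v_{[n]}=\frac1{2n}+\alpha^2$ and $\theta=\mu_n+v_{[n]}^{1/2}Z_{[n]}$. Then
$$\operatorname{Cov}(\theta,y_q)=1/n,\qquad \operatorname{Var}\theta=1/n+\alpha^2. \tag{2}$$

Each $Z_J$ is standard Gaussian and independent of $y_{\le n_J}$. For $J\ne[n]$, it is a function of $y_{\le\max J'}$. Hence the $Z_J$ on any one level are independent. The same is true of the $Z_J$ with $J\ni q$, for any fixed $q$.

**Features.** For $J\in\mathcal J_\ell$ define
$$h_J=\frac12+\frac{\ell+1}{2L},\qquad \varphi_J=h_J\mathbf 1_J-\frac1{n+n_J}\sum_{D\in\mathcal J,\;D\subsetneq J}|D|\,h_D\mathbf 1_D,\qquad \lambda_J=4\alpha\sqrt{L/v_J}.$$
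Then
$$\lambda_J^2\le16L\alpha^2|J|\quad(J\ne[n]),\qquad \sum_\ell\max_{J\in\mathcal J_\ell}\lambda_J^2\le48Ln\alpha^2\le1. \tag{3}$$
With fresh independent standard Gaussians $W_J$, set
$$G_J=\lambda_JZ_J+\sqrt{1-\lambda_J^2}\,W_J. \tag{4}$$

**Lemma 1.** There is a centred Gaussian vector $\tilde u$, independent of all the variables above, with $\operatorname{Cov}\tilde u\succeq I/2$, such that
$$u=\tilde u-\frac1{4\sqrt L}\sum_{J\in\mathcal J}G_J\varphi_J \tag{5}$$
has the following properties. Each $u_q$ has variance 1. Moreover,
$$y_q=\alpha u_q+\theta+\xi_q,$$
where $\xi_q\sim N(0,1)$ is independent of $(\theta,u_{\le q},y_{<q})$.

*Proof.* **Covariance of the features.** Define
$$\Sigma=\frac12I+\frac1{2L}\sum_{D\text{ dyadic}}\mathbf 1_D\mathbf 1_D^\top.$$
Then $\Sigma_{qq}=1$, and $\Sigma_{qq'}=1-h_J$ for $q\in J$ and $q'\in J'$. We will arrange that $\operatorname{Cov}u=\Sigma$.

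For $x\in\mathbb R^n$ write $x_D=\langle\mathbf 1_D,x\rangle$. Since $h_D\le1$ and $\sum_{D\in\mathcal J,D\subsetneq J}|D|^2\le|J|^2/2$, Cauchy–Schwarz gives
$$\langle\varphi_J,x\rangle^2\le2x_J^2+\frac{|J|^2}{n^2}\sum_{D\in\mathcal J,\,D\subsetneq J}x_D^2.$$
For each $D$ we have $\sum_{J\supset D}|J|^2/n^2\le4/3$. Summing over $J$ therefore gives
$$\sum_J\varphi_J\varphi_J^\top\preceq4\sum_D\mathbf 1_D\mathbf 1_D^\top.$$

The $Z_J$ are independent within each level. By the triangle inequality across levels and (3), the covariance of $(\lambda_JZ_J)_J$ is at most $I$. Thus $\operatorname{Cov}(G_J)_J\preceq2I$.

It follows that the term subtracted in (5) has covariance $\Sigma'\preceq\Sigma-I/2$. Choose $\operatorname{Cov}\tilde u=\Sigma-\Sigma'$.

**Covariance with the rewards.** Fix $q$. The siblings $J'$ of the intervals $J\in\mathcal J\setminus\{[n]\}$ containing $q$ partition $(q,n]$. We claim that
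$$\operatorname{Cov}(u_q,y_{q'})=\begin{cases}0,&q'\le q,\\-\alpha h_J,&q\in J,\ q'\in J',\end{cases}\qquad \operatorname{Cov}(u_q,\theta)=-\alpha. \tag{6}$$

Let $\Gamma$ be the linear functional on $\operatorname{span}(y_1,\dots,y_n,\theta)$ that takes the values on the right of (6). This space is spanned by three families:

- the variables $y_{\le q}$;
- the differences of two rewards inside one of these siblings;
- the variables $Z_J$ with $J\ni q$.

The first two families are annihilated by $\Gamma$. They are also orthogonal to every $Z_J$ with $J\ni q$. For the differences, this holds because $Z_J$ has constant coefficients on each of the siblings. By (4) and (5), both families are orthogonal to $u_q$.

For the third family, note that $(q,n_J]$ is the disjoint union of the sets $D'$ with $D\in\mathcal J$ and $q\in D\subsetneq J$. Using also $h_{[n]}=1$, we get
$$\Gamma(Z_J)=-\alpha v_J^{-1/2}\varphi_J(q)=-\frac{\lambda_J\varphi_J(q)}{4\sqrt L}=\operatorname{Cov}(u_q,Z_J).$$
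This proves (6).

**The noise.** Put $\xi_q=y_q-\alpha u_q-\theta$. Equations (2) and (6) give
$$\begin{aligned}
\operatorname{Cov}(\xi_q,\theta)&=\tfrac1n+\alpha^2-(\tfrac1n+\alpha^2)=0,\\
\operatorname{Cov}(\xi_q,u_{q'})&=-\alpha(1-\Sigma_{qq'})-\alpha\Sigma_{qq'}+\alpha=0&&(q'\le q),\\
\operatorname{Cov}(\xi_q,y_{q'})&=\tfrac1n-\tfrac1n=0&&(q'<q).
\end{aligned}$$
Finally, $\operatorname{Var}\xi_q=\operatorname{Cov}(\xi_q,y_q)=1$. Joint Gaussianity completes the proof. ∎

**The matrix process.** Draw $i^\star$ uniformly from $[p]$, and take $p$ independent copies of the construction, indexed by $j\in[p]$. From now on, $y_q$, $\theta$ and $Z_J$ denote the resulting vectors in $\mathbb R^p$.

Form $p\times p$ matrices $G_J$ and $\tilde U_q$ whose $(i^\star,j)$ entries come from copy $j$. Fill all other entries of the $G_J$ with independent standard Gaussians. Fill all other entries of $(\tilde U_q)_q$ with independent copies of $\tilde u$. Set
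$$U_q=\tilde U_q-\frac1{4\sqrt L}\sum_{J\ni q}\varphi_J(q)\,G_J. \tag{7}$$

For fixed $q$, the matrices $G_J$ with $J\ni q$ are independent standard Gaussian matrices. Hence $U_q$ has independent $N(0,1)$ entries.

## B Bounding What a Small Memory Can Learn

Let $\Xi$ contain $(\tilde U_q)_q$, $G_{[n]}$ and any further independent randomness. It is independent of $(i^\star,y,(G_J)_{J\ne[n]})$. Consider any sequence
$$M_q=F_q\big(M_{q-1},\,\Xi,\,y_{\le q},\,(G_J)_{J\ni q}\big)\in\{0,1\}^S, \tag{8}$$
with $M_0$ fixed. This learner may reread all past rewards for free.

**Lemma 2.** Put $b=3+S/p$, and suppose that $\alpha^2nb\le10^{-5}L^{-4}$. Then any function of $(\Xi,y,M_n)$ equals $i^\star$ with probability at most $1/p+1/10$.

Write $\mathsf N=N(0,I_p)$. We use entropy contraction for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5). If $W\sim\mathsf N$ is independent of $X$ and $\lambda\in[0,1]$, then
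$$\mathrm{KL}\big(\mathrm{Law}(\lambda X+\sqrt{1-\lambda^2}\,W)\,\big\|\,\mathsf N\big)\le\lambda^2\,\mathrm{KL}\big(\mathrm{Law}(X)\,\|\,\mathsf N\big). \tag{9}$$

*Proof of Lemma 2.* **Hybrids.** Let $\mathbb P_\ell$ be the law in which row $i^\star$ of $G_J$ follows (4) on levels below $\ell$. On the remaining levels, the $G_J$ are fresh standard Gaussian matrices. Under $\mathbb P_0$, the index $i^\star$ is independent of everything else.

Define
$$\mathcal X_\ell=\big(i^\star,\ \Xi,\ y,\ (G_J)_{\mathrm{level}(J)\ge\ell},\ (M_q)_{2^\ell\mid q}\big).$$
Let $\delta_\ell$ be the total variation distance between the laws of $\mathcal X_\ell$ under $\mathbb P_\ell$ and $\mathbb P_0$. Then $\delta_0=0$, and $\mathcal X_{L-1}$ has its true law under $\mathbb P_{L-1}$. It suffices to prove
$$\delta_{\ell+1}\le\delta_\ell+\frac1{10L}\qquad(0\le\ell\le L-2). \tag{10}$$

**Sequential description.** Fix $\ell$. Let $\Xi'$ consist of $\Xi$ and the matrices above level $\ell$. For $J\in\mathcal J_\ell$, let $X_J$ be row $i^\star$ of $G_J$.

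To generate either $\mathbb P_\ell$ or $\mathbb P_{\ell+1}$, first draw $(i^\star,\Xi')$. Then perform the following steps for each $J\in\mathcal J_\ell$, from left to right.

1. Draw $y$ on $J$ given its past. Draw a fresh standard Gaussian $G_J$. Draw the lower-level matrices inside $J$, and compute $M_{n_J}$.
2. Draw $Z_J$. Under $\mathbb P_\ell$, it is fresh with law $\mathsf N$. Under $\mathbb P_{\ell+1}$, it equals $\lambda_JX_J+\sqrt{1-\lambda_J^2}\,W$ for a fresh $W\sim\mathsf N$.
3. Draw $y$ on $J'$ given its past and $Z_J$. Draw the lower-level matrices inside $J'$, and compute the memory at the end of $J'$.

This description is valid for three reasons. The vector $Z_J$ is independent of $y_{\le n_J}$. The Gaussian pair in (4) is exchangeable. A lower-level interval inside $J$ or $J'$ has its sibling inside the same block.

The two laws differ only in step 2. The matrix $G_J$ is not used after that step.

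**Information kept about the hidden row.** Let $C_J=(\Xi',y_{\le n_J},M_{n_J-|J|})$. In step 1, $X_J$ has law $\mathsf N$ given $(i^\star,C_J)$. Let $f^J_{i,c,m}$ be its density with respect to $\mathsf N$ given $(i^\star,C_J,M_{n_J})=(i,c,m)$. These densities are defined by the kernel of step 1, and we set $f^J_{i,c,m}=1$ when $m$ has probability zero. Put
$$V_J=\Big\lceil\log_+f^J_{i^\star,C_J,M_{n_J}}(X_J)\Big\rceil\in\{0,1,2,\dots\}.$$

Each $V_J$ is a fixed function of $\mathcal X_\ell$, so we can also evaluate it under $\mathbb P_0$. Under that law, the rows $G_{J,i}$ are independent with law $\mathsf N$ given $C_J$. Summing over the possible memory states gives
$$\mathbb E_0\exp\Big(\sum_{i=1}^p\log_+f^J_{i,C_J,M_{n_J}}(G_{J,i})\Big)\le\sum_m\mathbb E_0\prod_{i=1}^p\big(1+f^J_{i,C_J,m}(G_{J,i})\big)=2^{S+p}.$$
Jensen's inequality and the independence of $i^\star$ now give $\mathbb E_0(V_J+1)\le b$.

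Set $\beta=20Lb|\mathcal J_\ell|$ and $\mathcal G=\{\sum_{J\in\mathcal J_\ell}(V_J+1)\le\beta\}$. By Markov's inequality,
$$\mathbb P_0(\mathcal G^c)\le\frac1{20L}. \tag{11}$$

**A process with a budget.** Define a law $\mathbb P'$ by the same three steps. In step 2 it follows $\mathbb P_{\ell+1}$ if the running sum of the $V_J+1$, including the current term, is at most $\beta$. In that case we call $J$ *active*. Otherwise it follows $\mathbb P_\ell$. The laws $\mathbb P'$ and $\mathbb P_{\ell+1}$ agree on $\mathcal G$.

Consider the record
$$\mathcal R=\big(i^\star,\ \Xi',\ y,\ (M_q)_{2^\ell\mid q},\ (V_J)_{J\in\mathcal J_\ell}\big),$$
revealed in the order above. It omits the matrices on levels at most $\ell$. Its conditional laws under $\mathbb P'$ and $\mathbb P_\ell$ differ only when $Z_J$ is revealed for an active $J$.

Let $\pi_J$ be the probability mass function of $V_J$ given $(i^\star,C_J,M_{n_J})$. Given the record just before $Z_J$, the density of $X_J$ with respect to $\mathsf N$ is at most $e^{V_J}/\pi_J(V_J)$. Its divergence from $\mathsf N$ is therefore at most
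$$V_J+\log\frac1{\pi_J(V_J)}\le2(V_J+1)+\frac{e^{-V_J-1}}{\pi_J(V_J)},$$
where we used $\log z\le z$. The last term has expectation at most $\sum_{v\ge0}e^{-v-1}<1$. The terms $V_J+1$ sum to at most $\beta$ over the active intervals.

Let $\lambda=\max_{J\in\mathcal J_\ell}\lambda_J$. By (3), $\lambda^2|\mathcal J_\ell|\le8L\alpha^2n$. The chain rule and (9) show that the two laws of $\mathcal R$ satisfy
$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P_\ell)\le\lambda^2(2\beta+|\mathcal J_\ell|)\le3\lambda^2\beta\le480L^2\alpha^2nb.$$
By Pinsker's inequality, they are within total variation $1/(20L)$.

**Combining the bounds.** Let $A$ be an event determined by $\mathcal X_{\ell+1}$. Then $A\cap\mathcal G$ is determined by $\mathcal R$, and it is also determined by $\mathcal X_\ell$. Therefore
$$\begin{aligned}
\mathbb P_{\ell+1}(A)&\ge\mathbb P'(A\cap\mathcal G)\ge\mathbb P_\ell(A\cap\mathcal G)-\frac1{20L}\\
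&\ge\mathbb P_0(A\cap\mathcal G)-\delta_\ell-\frac1{20L}\ge\mathbb P_0(A)-\delta_\ell-\frac1{10L},
\end{aligned}$$
where the last step uses (11). This proves (10). ∎

## C Proof of Theorem 1

Write $d=2p+1$, so that $\tau=8(p+1)$. Let $n$ be the smallest power of two with $n\ge T/p$. Set
$$\rho=100\sqrt{\tau/\kappa}\le1,\qquad \alpha=\rho\epsilon/\sqrt p.$$
Then $\alpha^2n(3+S/p)\le C\epsilon^2TS/(\kappa d^2)$ and $L\le C\log T$. So Lemmas 1 and 2 apply when the constant $c$ in the theorem is small enough. We run $n$ rounds, and the learner keeps its memory unchanged after time $T$.

**The ideal stream.** Each step produces a vector $\psi_t\in\mathbb R^{2p}$ and a response. A round has $p+1$ steps. The first step is blank: it has $\psi_t=0$ and an independent $N(0,1)$ response. The $j$-th remaining step of round $q$ has
$$\psi_t=\frac\rho8\Big(\frac{U_qe_j}{\sqrt p},\ e_j\Big)\quad\text{and response }y_{q,j}.$$

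Put $\vartheta=8(\epsilon e_{i^\star},\ \theta/\rho)$. Let $\omega$ consist of $i^\star$, $\theta$ and all rows of the $U_q$ other than $i^\star$. We regard $\omega$ as the parameter of the instance.

By Lemma 1, given $\omega$, the past and $\psi_t$, the response has law $N(\langle\psi_t,\vartheta\rangle,1)$.

**Conditioning of a window.** A window consists of eight rounds. Define the linear map
$$X(v,w)=\big(U_q^\top v/\sqrt p+w\big)_q\in\mathbb R^{8p},$$
where $q$ ranges over the window. Then $\sum_t\psi_t\psi_t^\top=\rho^2X^\top X/64$.

Let $\mathcal E$ be the event that $\|U_q\|\le3\sqrt p$ in all eight rounds and that $\|X(v,w)\|\ge\|v\|/2$ for all $(v,w)$.

We use the bound of Davidson and Szarek (2001). For $a\ge a'$, the singular values of an $a\times a'$ standard Gaussian matrix lie between $\sqrt a-\sqrt{a'}-s$ and $\sqrt a+\sqrt{a'}+s$, and each side fails with probability at most $e^{-s^2/2}$. The first part of $\mathcal E$ thus fails with probability at most $8e^{-p/2}$.

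Since $\operatorname{Cov}\tilde u\succeq I/2$, we can write
$$X(v,w)=X_0(v,w)+Yv/\sqrt{2p},$$
where $Y$ is an $8p\times p$ standard Gaussian matrix independent of $X_0$. Project onto a $6p$-dimensional subspace orthogonal to the range of $X_0$. Except with probability $e^{-p/8}$, this gives
$$\|X(v,w)\|\ge(\sqrt6-3/2)\|v\|/\sqrt2\ge\|v\|/2\quad\text{for all }(v,w).$$
Hence $\mathbb P(\mathcal E^c)\le9e^{-p/8}$.

On $\mathcal E$ we also have $\|w\|\le\|X(v,w)\|+3\|v\|\le7\|X(v,w)\|$, and $\|X\|^2\le80$. Consequently,
$$\frac{\rho^2}{64\cdot53}I\preceq\sum_t\psi_t\psi_t^\top\preceq\frac54I. \tag{12}$$

**Enforcing the bounds.** The *default stream* cycles through the vectors $\rho e_1/2,\dots,\rho e_{2p}/2$. Its Gram matrix on a window lies between $\rho^2I$ and $\frac54I$. We modify the ideal stream in two situations.

- At the start of a window, the conditional probability of $\mathcal E$ given $\omega$ and the past may be below $1/2$. In that case, switch permanently to the default stream.
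- Adding the next column may make the revealed part of $U_q$ have norm above $3\sqrt p$. In that case, emit $\psi_t=0$ for the rest of the window, and then switch to the default stream.

We also use the default stream after round $n$. On all these steps, the response is $\langle\psi_t,\vartheta\rangle$ plus fresh $N(0,1)$ noise.

By Markov's inequality and a union bound, a modification occurs within the $n$ rounds with probability at most $4ne^{-p/8}$.

The modified stream always has $\|\psi_t\|\le1/2$ and obeys the upper bound in (12). Given $\omega$ and the past, its expected Gram matrix on a window is at least $\rho^2I/6784\succeq(\tau/\kappa)I$.

**The MDP.** Fix $\omega$ with $\|\theta\|_\infty\le1/4$. The state at time $t$ consists of the history, $\psi_t$, and a fresh uniform sign $\zeta_t$. The action set is $[p]$. In such a state, all actions have the same effect and the same feature
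$$\phi_t=(d^{-1/2},\ \zeta_t\psi_t).$$
The reward is $\zeta_t$ times the response. The next state follows the conditional law of the modified stream given $\omega$.

Add one further state $s_*$. There, action $i$ has feature $(d^{-1/2},e_i/2,0)$ and reward $4\epsilon\mathbf 1\{i=i^\star\}$. Every action at $s_*$ leads to the start of the stream, which is also where the observed trajectory begins.

We now check the hypotheses.

*Assumption 1.* We have $R=\langle\phi,(0,\vartheta)\rangle$, $|R|\le1$ and $\|\phi\|\le1$. Every next state has a fresh sign, so
$$\mathbb E\Big[\max_{a'}\langle\phi(s',a'),w\rangle\Bigm|s,a\Big]=d^{-1/2}w_1=\langle\phi(s,a),w_1e_1\rangle.$$
Thus the MDP is ZIBEL, and $w^*=(0,\vartheta)$.

*Assumption 2.* The signs make the expected Gram matrix block diagonal. Its first diagonal entry is $\tau/d\ge\tau/\kappa$, and its other block was bounded below above. Pathwise,
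$$\sum_t\phi_t\phi_t^\top\preceq2\operatorname{diag}\Big(\tau/d,\ \sum_t\psi_t\psi_t^\top\Big)\preceq10I.$$

*Covering numbers.* Given $\omega$, only coordinate $i^\star$ of an ideal $\psi_t$ is undetermined. So $\Phi$ is contained in $O(T)$ segments of length at most 1. Hence $C_\Phi\le C\sqrt{\log T}$.

**Conclusion.** Put the signs, the blank responses and the learner's seed into $\Xi$. By (7), an $S$-bit learner on the ideal stream has the form (8). The blank steps ensure that the next-state features seen during round $q$ reveal nothing from $U_{q+1}$.

An $\epsilon$-accurate $\hat w$ identifies $i^\star$ as its greedy action at $s_*$. An $\epsilon$-optimal policy identifies $i^\star$ as its most likely action there. By Lemma 2, the probability of identifying $i^\star$ from the modified stream is at most
$$1/p+1/10+4ne^{-p/8}\le0.15.$$

Since $n\ge C\log p$, equation (2) gives $\mathbb P(\|\theta\|_\infty\le1/4)\ge0.99$. Some admissible $\omega$ therefore has success probability at most $1/5$. ∎

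## D Bias Variance Decomposition

Take $\eta=1/(\Lambda(1+\lceil\log_2\tau\rceil))$, and let $B$ be a multiple of $\tau$. Fix an outer iteration $k$. Write $\bar w=\mathcal T(w^k)$ and $\xi_t=y_t-\langle\phi_t,\bar w\rangle$. Given the history up to $(s_t,a_t)$, the variable $\xi_t$ is centred and $\sigma$-sub-Gaussian, where $\sigma=1+\|w^k\|_\phi$.

We have $\eta\sum_tH_{t-1}\phi_t\phi_t^\top=I-H_B$. So, for each buffer, equation (1) gives
$$v_0-\bar w=-H_B\bar w+\eta\sum_t\xi_tH_{t-1}\phi_t.$$
Let $\Pi$ project onto the group of coordinates that a buffer serves. Summing over the buffers of iteration $k$, we obtain $w^{k+1}-\bar w=\Delta_{\rm bias}+\Delta_{\rm var}$, where
$$\Delta_{\rm bias}=-\frac1N\sum_{\rm buffers}\Pi H_B\bar w,\qquad \Delta_{\rm var}=\frac\eta N\sum_{\rm buffers}\sum_t\xi_t\,\Pi H_{t-1}\phi_t.$$

For $x\in\mathbb R^d$, put $x_t=H_t^\top x$ and $c_t=\langle x_{t-1},\phi_t\rangle$. Since $\eta\|\phi_t\|^2\le1$,
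$$\|x_{t-1}\|^2-\|x_t\|^2\ge\eta c_t^2. \tag{13}$$

### D.1 Bounding the Bias Term

**Lemma 3.** With probability at least $1-\delta$,
$$\|\Delta_{\rm bias}\|_\phi\le\sigma\sqrt{\kappa d/\delta}\;e^{-\eta B/(8\kappa)}.$$

*Proof.* Consider one window, and let $x'$ be the value of $x_t$ at its start. Inside the window,
$$\langle x',\phi_t\rangle=c_t+\eta\sum_{s<t}\langle\phi_t,\phi_s\rangle c_s.$$

We use triangular truncation, as in analyses of the Kaczmarz method (Oswald and Zhou, 2015). Split the strictly lower triangular part of the matrix $(\langle\phi_t,\phi_s\rangle)_{t,s}$ by dyadic scale. This writes it as a sum of $\lceil\log_2\tau\rceil$ matrices. Each is a direct sum of submatrices, so each has norm at most $\Lambda$. By the choice of $\eta$,
$$\sum_t\langle x',\phi_t\rangle^2\le4\sum_tc_t^2.$$

By (13) and Assumption 2, each window multiplies $\mathbb E\|x_t\|^2$ by at most $1-\eta\tau/(4\kappa)$. Every row of $H_B$ thus has expected squared norm at most $e^{-\eta B/(4\kappa)}$.

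By convexity,
$$\|\Delta_{\rm bias}\|_2^2\le\|\bar w\|_2^2\cdot\frac1N\sum_{\rm buffers}\|\Pi H_B\|_F^2.$$
The second factor has mean at most $de^{-\eta B/(4\kappa)}$. Apply Markov's inequality, and use $\|\bar w\|_2\le\sqrt\kappa\|\bar w\|_\phi\le\sqrt\kappa\,\sigma$. ∎

### D.2 Bounding the Variance Term

**Lemma 4.** With probability at least $1-\delta$,
$$\|\Delta_{\rm var}\|_\phi\le C\sigma\sqrt{\eta/N}\,\big(C_\Phi+\sqrt{\log(2/\delta)}\big).$$

*Proof.* In $\langle x,\Delta_{\rm var}\rangle$, the coefficient of $\xi_t$ is determined by the features up to time $t$. Apply (13) to $\Pi x$ in each buffer. The squared coefficients then sum to at most
$$\frac\eta{N^2}\sum_{\rm buffers}\|\Pi x\|^2=\frac\eta N\|x\|^2.$$
The exponential supermartingale shows that $\langle x,\Delta_{\rm var}\rangle$ is $\sigma\sqrt{\eta/N}\,\|x\|$-sub-Gaussian, given the past at the start of the iteration.

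Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) applies to a process on $\Phi$ with $\nu\|x-x'\|$-sub-Gaussian increments. It bounds the oscillation by $C\nu(C_\Phi+s\operatorname{diam}\Phi)$ with probability at least $1-2e^{-s^2}$. Combining this with the tail bound at one point of $\Phi$ proves the lemma. ∎

## E Proof of Theorem 2

Take $\eta$ as in Appendix D, and set
$$K=\left\lceil\frac1{1-\gamma}\log\frac2{(1-\gamma)\epsilon}\right\rceil,\qquad N=\left\lceil\frac{C\eta\,(C_\Phi^2+\log(K/\delta))}{(1-\gamma)^4\epsilon^2}\right\rceil.$$
Let $B$ be the smallest multiple of $\tau$ that exceeds $\frac{C\kappa}\eta\log\frac{\kappa K}{\delta\epsilon(1-\gamma)}$.

Suppose that $\|w^k-w^*\|_\phi\le1/(1-\gamma)$, which holds for $k=1$. Then $\sigma\le3/(1-\gamma)$. Apply Lemmas 3 and 4, each with failure probability $\delta/(3K)$. Each of the two error terms is then at most $(1-\gamma)\epsilon/6$.

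Next, round every stored number to a multiple of $\iota$. Since $\|I-\eta\phi_t\phi_t^\top\|\le1$, each row of $P$ accumulates error at most $B\sqrt d\,\iota$. Except with probability $\delta/(3K)$, all targets in the iteration satisfy
$$|y_t|\le Y:=\frac{C\sqrt{\log(T/\delta)}}{1-\gamma}.$$
In that case the stored numbers are $O(BY)$, and each coordinate of $z$ has rounding error at most $NB(YB\sqrt d+1)\iota$. Words of $O\big(\log\frac T{\delta\epsilon(1-\gamma)}\big)$ bits therefore keep the rounding error in $w^{k+1}$ below $(1-\gamma)\epsilon/6$.

Altogether, except with probability $\delta/K$,
$$\|w^{k+1}-w^*\|_\phi\le\gamma\|w^k-w^*\|_\phi+(1-\gamma)\epsilon/2.$$
This preserves the induction hypothesis. Unrolling the recursion gives
$$\|w^{K+1}-w^*\|_\phi\le\frac{\gamma^K}{1-\gamma}+\frac\epsilon2\le\epsilon.$$
Since $\tau\le\kappa\Lambda$, we have $B=\tilde O(\kappa/\eta)$. Substituting into $T=K\lceil d/m\rceil NB$ gives the stated bound. ∎

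## F Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* For the upper bound, apply Theorem 2 with the largest $m\le d$ that fits in $S$ bits.

For the lower bound, we first show that $\Omega(\kappa/\epsilon^2)$ transitions are needed with any amount of memory. Use the MDP of Appendix C with only the default stream, and with $\vartheta=8\epsilon e_1$ or $\vartheta=8\epsilon e_2$. An $\epsilon$-accurate estimate distinguishes these two instances. Their data have divergence at most $16\rho^2\epsilon^2\lceil T/(2p)\rceil$. Pinsker's inequality therefore forces $T\ge c\kappa/\epsilon^2$.

Now put
$$T_0=\frac{c\kappa d^2}{S\epsilon^2\log^4(\kappa/\epsilon)}.$$
If $Cd\log d\le T_0\le e^{cd}$, Theorem 1 shows that $T_0$ transitions are insufficient. Otherwise $T_0=\tilde O(\kappa/\epsilon^2)$, and the previous bound suffices. ∎

*Proof of Proposition 1.* In both cases we keep the restarts, the averaging and the target updates, with $m=d$. We replace only the pass over a buffer. It suffices to recover Lemmas 3 and 4. The rounding argument still applies, since the new updates are nonexpansive.

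(a) Run ordinary forward SGD on each buffer. This is a reverse pass over the time-reversed buffer. Given the features, its noise coefficients are deterministic and satisfy (13), so Lemma 4 holds. Its bias matrix is $H_B^\top$, which has the same Frobenius norm as $H_B$, so Lemma 3 holds.

(b) Keep stretches of $u=\tilde O(\tau_{\rm mix})$ transitions, separated by gaps of the same length. By the mixing assumption and successive maximal couplings, these stretches equal independent stationary ones with probability at least $1-\delta/2$. This is the coupling used by Agarwal et al. (2021).

Take $\eta=1/u$, and make one update per stretch:
$$v\leftarrow v+\eta\sum_{t\in\text{stretch}}(y_t-\langle\phi_t,v\rangle)\phi_t.$$
This needs only one extra vector of memory.

Let $A_j=\sum_t\phi_t\phi_t^\top$ over stretch $j$. Since $0\preceq\eta A_j\preceq I$,
$$\|x\|^2-\|(I-\eta A_j)x\|^2\ge\eta\,x^\top A_jx. \tag{14}$$
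In direction $x$, the coefficient of a noise term from stretch $j$ is $\eta\langle x_j,\phi_t\rangle$. Here $x_j=x$ for the last stretch of the buffer, and $x_{j-1}=(I-\eta A_j)x_j$.

Within an outer iteration, reveal the stretches from last to first, each in forward order. The coefficients are then predictable. By (14), their squares sum to at most $\eta\|x\|^2$ per buffer, which gives Lemma 4. Independence and (14) also give $\mathbb E\|x_0\|^2\le e^{-\eta B/\kappa}\|x\|^2$ for a buffer of $B$ retained transitions, which gives Lemma 3. ∎
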